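# A Short Proof of Superlinear Convergence for Freund's w-Center Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Freund showed that his projective algorithm for the w-center of a polyhedral system converges superlinearly in objective value, given a strictly feasible starting point and the existence of the center. We give a short, self-contained proof of this theorem, with all of its constants retained or improved. The optimality condition of the direction-finding problem is a single linear identity satisfied by the slacks of every feasible point. That identity, Jensen's inequality and the series for the logarithm give the convergence theorem. The proof does not use the geometry of the transformed polyhedron, an estimate of the distance to the center, or the theory of Newton's method. The same identity gives an explicit quadratic rate near the center, the relation to the Newton direction, and Freund's ellipsoid theorem with a smaller outer ellipsoid.

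**Keywords:** analytic center, w-center, projective algorithm, duality, superlinear convergence, ellipsoid.

## I. Introduction

Let $\mathcal X=\{x\in R^n \mid Ax\le b,\ Mx=g\}$, where $A$ is $m\times n$ of rank $n$ and $m\ge2$. Assume that $\mathcal X^\circ=\{x\in\mathcal X\mid Ax<b\}$ is nonempty. Given positive weights $w_1,\dots,w_m$ with sum one, the w-center problem is

$$P_w:\qquad \text{maximize } F(x)=\sum_{i=1}^m w_i\ln(b_i-A_ix)\quad\text{subject to } x\in\mathcal X^\circ .$$

Its solution $\hat x$, when there is one, generalizes the analytic center of Sonnevend [11]. We write $\Delta(x)=F(\hat x)-F(x)$, $\bar w=\min_i w_i$ and $k=\bar w/(1-\bar w)$, so that $0<k\le1$.

Freund [2] gave a projective algorithm for $P_w$, of the type introduced by Karmarkar [7]. His main result (Lemmas 4.1–4.3 and 5.1 of [2]) is that every step either raises $F$ by at least $.0033k$ or reduces $\Delta$ to at most $.32$ of its value, and that convergence is superlinear when $\hat x$ exists. His proof rests on the projective theory of [1]. It locates the image of $\hat x$ in the transformed polyhedron by a two-case estimate with a free parameter, and then sends that parameter to zero. A later version appeared as [3]; our numbering and comparisons refer to [2] only.

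The usual route to such results today is self-concordance [8], which applies to $-F/\bar w$. One integrates a third-derivative inequality to bound the improvement and the gap in terms of the Newton decrement. To reach Freund's theorem, one must also identify his direction with Newton's and translate his steplength and thresholds into those terms. Hildebrand [6] obtains tight bounds of this kind in a projective setting by a control argument.

The closest earlier approach to ours is through duality. Near the center, a Newton step for the logarithmic barrier provides a dual feasible point, and hence a bound on the gap; see Roos and Vial [10] and the expositions [9], [14]. Dual solutions were extracted from Karmarkar's method by Todd and Burrell [12], and from a weighted projective method by Goffin and Vial [5]. Our identity (3.2) is a normalized form of this known dual point, and the idea of using it is not ours.

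The simplification is to read the dual point directly from Freund's direction-finding problem, whose Lagrange multiplier turns out to be the algorithm's own parameter $\gamma$. There is then no Newton system, decrement or change of parameters to handle. One scalar inequality gives both

$$F(x_{NEW})-F(\bar x)\ \ge\ \frac{k\gamma^2}{2(1+\gamma)}\qquad\text{and, if }\gamma<1,\qquad \Delta(\bar x)\ \le\ \frac{k\gamma^2}{2(1-\gamma)} .$$

The theorem follows on dividing the first estimate by the second.

Section II states the algorithm. Section III proves the identity and validates the stopping tests. Section IV proves the two estimates and linear convergence. Section V deduces superlinear convergence and adds a quadratic rate. The complete proof of the main theorem consists of Lemma 3.1, Section IV and Theorem 5.1. Sections VI and VII recover Freund's results on the Newton direction and on ellipsoids, and Section VIII has some final comments. No result of [1] or [2] is assumed.

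## II. The Algorithm

We state the algorithm of [2] with its forward and inverse transformations combined into one update. It starts from a point $\bar x\in\mathcal X^\circ$, a tolerance $\varepsilon>0$ and the bound $F^*=+\infty$. Here $W$ and $\bar S$ are the diagonal matrices of $w$ and $\bar s$.

**Step 1.** Put $\bar s=b-A\bar x$, $\ y=A^T\bar S^{-1}w$ and $\tilde A=A-\bar sy^T$.

**Step 2 (Direction).** Find a solution $\bar d$ of

$$(D):\qquad\text{maximize } -y^Td\quad\text{subject to}\quad d^T\tilde A^T\bar S^{-1}W\bar S^{-1}\tilde Ad\le k,\quad Md=0,$$

and put $\gamma=-y^T\bar d/k\ge0$. If $(D)$ is unbounded or $\gamma\ge1/k$, stop and report that $P_w$ is unbounded. If $\gamma=0$, stop and report that $\bar x$ is optimal.

**Step 3 (Bounds).** If $\gamma<1$, replace $F^*$ by $\min\{F^*,\ F(\bar x)+\gamma+\gamma^2/(2(1-\gamma))\}$. If $\gamma<.08567$, also replace it by $\min\{F^*,\ F(\bar x)+.669k\gamma^2\}$.

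**Step 4 (Move).** Put $\sigma=\sqrt{1+2\gamma}$, $\ \alpha=1-1/\sigma$ and

$$x_{NEW}=\bar x+\frac{\alpha}{1-\alpha k\gamma}\,\bar d .$$

**Step 5.** Replace $\bar x$ by $x_{NEW}$. Stop if $F^*-F(\bar x)\le\varepsilon$, and otherwise return to Step 1.

In statements about the whole sequence of iterates, the tolerance test in Step 5 is switched off.

**Notation.** Products and functions of vectors in $R^m$ are taken componentwise. The vector of ones is $e$, and $e_i$ is the $i$th unit vector. Write $\langle z\rangle=w^Tz$ for the weighted mean and $\|z\|=\langle z^2\rangle^{1/2}$. Define

$$v(d)=-\bar S^{-1}Ad,\qquad c(d)=v(d)-\langle v(d)\rangle e,\qquad r(x)=\bar S^{-1}(b-Ax)=e+v(x-\bar x).$$

Then $-y^Td=\langle v(d)\rangle$ and $-\bar S^{-1}\tilde Ad=c(d)$. Problem $(D)$ therefore maximizes the mean of $v(d)$ subject to a bound on its variance:

$$\text{maximize }\langle v(d)\rangle\quad\text{subject to}\quad\|c(d)\|^2\le k,\quad Md=0. \tag{2.1}$$

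Also, $F(x)-F(\bar x)=\langle\ln r(x)\rangle$ for $x\in\mathcal X^\circ$.

**Remark 2.1. Line searches.** The convergence results below remain true if $x_{NEW}$ is replaced by any point of $\mathcal X^\circ$ at which $F$ is at least as large. This includes the result of an exact line search along $\bar d$.

## III. The Slack Identity and the Stopping Tests

When $(D)$ has a solution $\bar d$, put

$$u=c(\bar d),\qquad p=e-\gamma u .$$

Thus $v(\bar d)=u+k\gamma e$.

**Lemma 3.1. (Slack Identity)** *Suppose that $\bar d$ solves $(D)$. Then*

$$\langle u\rangle=0,\qquad\langle u^2\rangle\le k,\qquad|u_i|\le1\quad(i=1,\dots,m), \tag{3.1}$$

*and*

$$\langle p\,r(x)\rangle=1\qquad\text{whenever }Mx=g. \tag{3.2}$$

**Proof:** The first two parts of (3.1) hold by construction. For the third, $u_i=\langle u\,(e_i/w_i-e)\rangle$, so Cauchy–Schwarz gives $u_i^2\le k(1/w_i-1)\le1$.

The point $d=0$ satisfies the inequality in (2.1) strictly. Hence there is a Lagrange multiplier $\mu\ge0$ with $\mu\langle u^2\rangle=\mu k$ and

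$$\langle v(d)\rangle=\mu\langle u\,c(d)\rangle=\mu\langle u\,v(d)\rangle\qquad\text{whenever }Md=0 .$$

Taking $d=\bar d$ gives $k\gamma=\mu\langle u^2\rangle=\mu k$, so $\mu=\gamma$. The displayed condition now reads $\langle p\,v(d)\rangle=0$. Take $d=x-\bar x$ and add $\langle p\rangle=1$. ■

The bound $|u_i|\le1$ is a weighted form of the Laguerre–Samuelson inequality, and is also used in [1] and [2].

**Proposition 3.1.** *Problem $(D)$ either has a solution or is unbounded, and the conclusions reported in Step 2 are correct.*

**Proof:** If $\langle v(d)\rangle$ vanishes on $\{d\mid Md=0,\ c(d)=0\}$, then on the null space of $M$ it is a linear function of $c(d)$. In (2.1), $c(d)$ ranges over a compact set, so $(D)$ has a solution. Otherwise, after scaling, there is a vector $d_0$ with

$$Md_0=0,\qquad v(d_0)=e. \tag{3.3}$$

Then $(D)$ is unbounded, and $F(\bar x+\theta d_0)=F(\bar x)+\ln(1+\theta)\to\infty$ as $\theta\to\infty$.

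If $\gamma\ge1/k$, then $v(\bar d)=u+k\gamma e$ is nonnegative by (3.1) and has positive mean. So $\bar d$ is a ray of $\mathcal X$ along which $F\to\infty$.

If $\gamma=0$, then (3.2) and Jensen's inequality give $\langle\ln r(x)\rangle\le\ln\langle r(x)\rangle=0$ on $\mathcal X^\circ$. So $\bar x$ is optimal. ■

## IV. Objective Value Bounds and Linear Convergence

In this section the algorithm has passed Step 2, so $0<\gamma<1/k$. Define

$$G(\gamma)=1+\gamma-\sigma=\frac{(\sigma-1)^2}{2}=\frac{\gamma^2}{1+\gamma+\sigma}.$$

The function $G$ is increasing. Since $\sigma\le1+\gamma$, we have $G(\gamma)\ge\gamma^2/(2(1+\gamma))$.

**Lemma 4.1. (Bound on the Gap)** *If $\gamma<1$, then $\mathcal X$ is compact, $P_w$ has a unique solution $\hat x$, and*

$$\Delta(x)\le-\langle\ln(p\,r(x))\rangle\qquad\text{for every }x\in\mathcal X^\circ. \tag{4.1}$$

*In particular, $\Delta(\bar x)\le k\gamma^2/(2(1-\gamma))$.*

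**Lemma 4.2. (Improvement)** *The point $x_{NEW}$ lies in $\mathcal X^\circ$, and $F(x_{NEW})-F(\bar x)\ge kG(\gamma)$.*

These contain Lemmas 4.1 and 4.2 of [2]. The first bound in Step 3 is valid because $k\le1$. For $\gamma\le.08567$ we have $1/(2(1-\gamma))<.547$, which validates the second. In the same range $\sigma<1.0823$, so $G(\gamma)\ge.4612\gamma^2$. In particular, $G(.08567)>.0033$.

**Lemma 4.3. (Linear Convergence)**

*(i) If $\gamma\ge.08567$, then $F(x_{NEW})\ge F(\bar x)+.0033k$.*

*(ii) If $\gamma<1$, then*

$$\Delta(x_{NEW})\le\frac{2\gamma}{1+\gamma}\,\Delta(\bar x). \tag{4.2}$$

*For $\gamma\le.08567$ this factor is less than $.16$.*

**Proof:** Part (i) follows from Lemma 4.2 and the monotonicity of $G$. For (ii), the two lemmas give

$$\Delta(\bar x)-\Delta(x_{NEW})\ \ge\ \frac{k\gamma^2}{2(1+\gamma)}\ \ge\ \frac{1-\gamma}{1+\gamma}\,\Delta(\bar x).\qquad■$$

Lemmas 4.1 and 4.2 both come from a standard estimate for the logarithm (compare [7], [9]). Let $\psi(t)=-t-\ln(1-t)$ for $t<1$.

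**Proposition 4.1.** *If $0\le a<1$ and $t\in R^m$ satisfies $|t_i|\le a|u_i|$ for all $i$, then*

$$\langle\psi(t)\rangle\le\frac{ka^2}{2(1-a)} .$$

**Proof:** By (3.1), $|t_i|\le a$. Hence

$$\psi(t_i)=\sum_{j\ge2}\frac{t_i^j}{j}\le\frac{t_i^2}{2(1-a)}\le\frac{a^2u_i^2}{2(1-a)} .$$

Take means and use $\langle u^2\rangle\le k$. ■

**Proof of Lemma 4.2:** Since $v(\bar d)=u+k\gamma e$, Step 4 gives

$$r(x_{NEW})=\frac{e+\alpha u}{1-\alpha k\gamma}. \tag{4.3}$$

This vector is positive because $0<\alpha<1$, $|u_i|\le1$ and $k\gamma<1$. Using $\langle u\rangle=0$ and Proposition 4.1,

$$F(x_{NEW})-F(\bar x)=-\ln(1-\alpha k\gamma)-\langle\psi(-\alpha u)\rangle\ \ge\ k\Big(\alpha\gamma-\frac{\alpha^2}{2(1-\alpha)}\Big).$$

With $\alpha=(\sigma-1)/\sigma$ and $\gamma=(\sigma^2-1)/2$, the expression in parentheses is $(\sigma-1)^2/2$. ■

**Proof of Lemma 4.1:** By (3.1), $p\ge(1-\gamma)e>0$. So (3.2) bounds every slack on $\mathcal X$. As $A$ has rank $n$, the set $\mathcal X$ is compact and $F$ is strictly concave. Moreover $F\to-\infty$ when a slack tends to zero, so $\hat x$ exists and is unique.

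By Jensen's inequality and (3.2), $\langle\ln(p\,r(\hat x))\rangle\le0$. Therefore

$$\Delta(x)=\langle\ln(p\,r(\hat x))\rangle-\langle\ln(p\,r(x))\rangle\le-\langle\ln(p\,r(x))\rangle .$$

At $x=\bar x$ the right side is $-\langle\ln(e-\gamma u)\rangle=\langle\psi(\gamma u)\rangle$, and Proposition 4.1 applies with $a=\gamma$. ■

## V. Superlinear and Quadratic Convergence

**Theorem 5.1. (Superlinear Convergence)** *Suppose that $P_w$ has a solution $\hat x$. Then either the algorithm stops at $\hat x$, or its iterates $x^j$ converge to $\hat x$ and*

$$\Delta(x^{j+1})/\Delta(x^j)\to0 .$$

**Proof:** By Proposition 3.1 the algorithm can stop only at $\hat x$. Suppose it does not stop, and let $\gamma_j$ be the value of $\gamma$ at $x^j$. By Lemma 4.2, every $\Delta(x^j)$ is positive and $k\sum_jG(\gamma_j)\le\Delta(x^0)$. Hence $\gamma_j\to0$, and (4.2) shows that the ratio tends to zero. In particular $\Delta(x^j)\to0$, so compactness of $\mathcal X$ and uniqueness of $\hat x$ give $x^j\to\hat x$. ■

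This completes the proof of Freund's theorem.

In Section VIII of [2], Freund asks whether the convergence is quadratic. We obtain an explicit rate by applying (4.1) at the new point while keeping the old vector $p$. The cancellation that occurs is like the one in Roos and Vial's analysis of the full Newton step [10].

**Theorem 5.2. (Quadratic Convergence)** *Suppose that $P_w$ has a solution and that $\delta=\Delta(\bar x)/k$ satisfies $0<\delta<1/5$. Then*

$$\frac{\Delta(x_{NEW})}{k}\le\frac{25\,\delta^2}{2(1-5\delta)} .$$

**Proof:** By Proposition 3.1, the algorithm reaches Step 4. Lemma 4.2 gives $G(\gamma)\le\delta<1/5<G(1)$, so $\gamma<1$. By (4.3),

$$p\,r(x_{NEW})=\frac{e-t}{1-\alpha k\gamma},\qquad\text{where }\ t=(\gamma-\alpha)u+\alpha\gamma u^2 .$$

Since $\langle t\rangle\le\alpha k\gamma\le-\ln(1-\alpha k\gamma)$, inequality (4.1) yields

$$\Delta(x_{NEW})\le\langle t\rangle+\langle\psi(t)\rangle+\ln(1-\alpha k\gamma)\le\langle\psi(t)\rangle .$$

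Now $\alpha\le\sigma-1\le\gamma$ and $|u_i|\le1$, so $|t_i|\le(\gamma-\alpha+\alpha\gamma)|u_i|$. Finally,

$$\gamma-\alpha+\alpha\gamma=(\sigma-1)^2\Big(1+\frac{3}{2\sigma}\Big)\le5G(\gamma)\le5\delta .$$

Apply Proposition 4.1 with $a=5\delta$. ■

## VI. The Search Direction

The gradient of $F$ at $\bar x$ is $-y$ and its Hessian is $-Q$, where $Q=A^T\bar S^{-1}W\bar S^{-1}A$ is positive definite. The projected Newton direction is therefore the unique vector $d_N$ with $Md_N=0$ and

$$\langle v(d_N)\,v(d)\rangle=\langle v(d)\rangle\qquad\text{whenever }Md=0. \tag{6.1}$$

The next lemma recovers Lemma 6.1 of [2]. A related equivalence for Karmarkar's method is due to Gill et al. [4].

**Lemma 6.1.** *If $\bar d$ solves $(D)$, then*

$$d_N=\frac{\gamma}{1+k\gamma^2}\,\bar d\qquad\text{and}\qquad1+y^Td_N=\frac1{1+k\gamma^2}>0 .$$

*If $(D)$ is unbounded, then $1+y^Td_N=0$.*

**Proof:** Let $Md=0$. In the first case, (3.2) gives $\gamma\langle u\,v(d)\rangle=\langle v(d)\rangle$. Hence

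$$\gamma\langle v(\bar d)\,v(d)\rangle=\gamma\langle u\,v(d)\rangle+k\gamma^2\langle v(d)\rangle=(1+k\gamma^2)\langle v(d)\rangle .$$

Comparison with (6.1) gives the formula for $d_N$, and $y^T\bar d=-k\gamma$ gives the other formula. In the second case the vector $d_0$ of (3.3) satisfies (6.1), and $y^Td_0=-1$. ■

**Remark 6.1.** When $\gamma>0$, the inequality in (2.1) is active, so $\bar d=\sqrt k\,d_N/\|c(d_N)\|$. By Remark 2.1, Theorems 5.1 and 5.2 then hold for Newton's method with any line search that does at least as well as Step 4. This is the sense in which they, like the results of [2], apply to Vaidya's algorithm [13]. We make no claim about weaker line searches.

## VII. Ellipsoids at an Approximate w-Center

For $\rho>0$, let

$$E(\rho)=\{x\mid Mx=g,\ (x-\bar x)^TQ(x-\bar x)\le\rho^2\}=\{x\mid Mx=g,\ \|r(x)-e\|\le\rho\}.$$

**Theorem 7.1.** *If $\bar x\in\mathcal X^\circ$ and $(D)$ has a solution with $\gamma<1$, then*

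$$E(\sqrt{\bar w})\subset\mathcal X\subset E(\rho),\qquad\text{where }\ \rho=\frac{1/\sqrt k+\gamma\sqrt k}{1-\gamma}.$$

**Remark 7.1.** For $\gamma\le.08567$, the inequality $k\le2\bar w$ gives

$$\rho\le1.1\sqrt{(1-\bar w)/\bar w}+.14\sqrt{\bar w}.$$

Theorem 7.1 of [2] is the same statement with $1.75$ and $5$ in place of $1.1$ and $.14$. If $\hat x$ exists, Lemma 4.3(i) shows that this range of $\gamma$ is reached within $\lceil\Delta(x^0)/(.0033k)\rceil$ steps.

**Proof of Theorem 7.1:** If $\|r(x)-e\|^2\le\bar w$, then $|r_i(x)-1|\le1$ for every $i$, so $r(x)\ge0$. This gives the first inclusion.

Now let $x\in\mathcal X$ and $q=p\,r(x)$. Then $q\ge0$ and $\langle q\rangle=1$, so $q_i\le1/\bar w$ for every $i$. Hence

$$\|q-e\|^2=\langle q^2\rangle-1\le1/\bar w-1=1/k .$$

Since $p\,(r(x)-e)=(q-e)+\gamma u$ and $p\ge(1-\gamma)e$, we conclude that $(1-\gamma)\|r(x)-e\|\le1/\sqrt k+\gamma\sqrt k$. ■

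The estimate for $q$ is the classical argument at the exact center [11], [1]. For other ellipsoid bounds see Goffin and Vial [5] and Zhang and Xia [15]. The latter treat approximate centers of convex quadratic systems with equal weights.

## VIII. Concluding Remarks

**Number of Steps.** Suppose that $\hat x$ exists, and let $\delta=\Delta(\bar x)/k$. While $\delta>1/30$, Lemma 4.1 forces $\gamma>1/5$, so each step gains at least $kG(1/5)>k/60$. Once $\delta\le1/30$, Theorem 5.2 shows that the next value of $15\delta$ is at most $(15\delta)^2$. Thus, for $0<\varepsilon\le k/2$, the gap is at most $\varepsilon$ after

$$\lceil60\,\Delta(x^0)/k\rceil+\lceil\log_2\log_2(k/\varepsilon)\rceil$$

steps.

**The Quadratic Rate.** By Lemma 6.1, the move in Step 4 is $(1+O(\gamma))\,d_N$ as $\gamma\to0$. Quadratic convergence in a qualitative sense can therefore also be drawn from the local theory of Newton's method, and we claim no priority for it. What Theorem 5.2 adds is an explicit bound for Freund's own steplength, proved without examining the direction at the next iterate.
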